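# On the Hardness of the Quadratic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Shortest Path Problem asks for a cheapest path in a directed graph when pairs of arcs, as well as single arcs, carry non-negative costs. Rostami, Malucelli, Frey, and Buchheim proved that it is strongly NP-hard. We give a short proof by a direct reduction from Vertex Cover. The paths through a linearly ordered set correspond to its subsets, so the input vertices can themselves serve as the nodes of the network. No gadgets, layers, parallel arcs, or large penalties are needed, and the optimal value is exactly the size of a minimum vertex cover.

**Keywords:** Shortest Path Problem, Quadratic 0–1 optimization, Vertex Cover

## 1 Introduction

A shortest path in a directed graph is easy to find when the cost of a path is a sum of non-negative arc lengths. Some criteria, such as the variance of the travel time [10], also depend on which arcs are used together. Charging for pairs of arcs leads to the Quadratic Shortest Path Problem (QSPP).

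Rostami et al. [9] proved that the QSPP is strongly NP-hard. They encode a Quadratic Assignment Problem of order $m$ in a layered graph with $m^2+2$ nodes, and use a large penalty to exclude the paths that are not assignments. Hu and Sotirov [5] obtained a smaller instance by allowing parallel arcs, again with a large penalty.

Other proofs start from a path problem that is already known to be hard. In [5], the authors treat costs on adjacent arcs by a reduction from the directed two disjoint paths problem, whose hardness is a theorem of Fortune et al. [3]. The simplest earlier proof known to us is in [8] and has two stages. The first is the reduction of Gabow et al. [4] from 3-SAT to finding a path that avoids forbidden pairs, which builds a layer of nodes for each clause. The second turns forbidden pairs into quadratic costs, and is immediate once the first is granted. Both of these proofs also rule out approximation unless P = NP.

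Closest to our argument is the treatment of convex objective functions in [8]. It starts from independent sets in graphs of degree at most three, offers the path a choice of two arcs for each vertex, and represents edges by quadratic costs. We use this last idea as well. Expressing Vertex Cover through a charge on uncovered edges is standard, see e.g. [7]. The correspondence between subsets and paths in a linear order is folklore, and Burckel [2] used linear orders in hardness proofs for other path problems.

In this paper we combine these ideas into a single reduction, in which every arc pays for the nodes that it skips. The network depends only on the number of input vertices, no intermediate path problem is involved, and correctness follows from one counting identity. The only hardness result used is the NP-completeness of Vertex Cover [6], a problem that involves neither paths nor costs. The whole proof is in Section 2. Section 3 shows that the same network also gives two of the inapproximability results of [8].

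## 2 Problem formulation and complexity

An instance consists of a directed graph $G=(V,A)$, nodes $s,t\in V$, linear costs $c_{ij}\ge 0$ on arcs, and quadratic costs $q_{ijkl}\ge 0$ on ordered pairs of arcs. Viewing a path as a set of arcs, the problem is

$$
\text{QSPP:}\quad z^*=\min\Big\{\sum_{(i,j)\in P}c_{ij}+\sum_{(i,j),(k,l)\in P}q_{ijkl}\;:\;P\text{ is an }s\text{–}t\text{ path in }G\Big\}. \tag{1}
$$

In [9], the feasible solutions are written as binary unit flows from $s$ to $t$. Our graphs are acyclic, so these flows are exactly the $s$–$t$ paths and the two formulations agree.

A *vertex cover* of a simple undirected graph $H$ is a set of vertices meeting every edge. We write $\tau(H)$ for the minimum size of such a set. Given $H$ on $n$ vertices and an integer $0\le K\le n$, it is NP-complete to decide whether $\tau(H)\le K$ [6].

**Theorem 1.** *QSPP is strongly NP-hard.*

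*Proof.* Let $H$ have vertices $1,\dots,n$ and edge set $E$. Take the nodes $0,\dots,n+1$, with $s=0$ and $t=n+1$, and an arc $(i,j)$ whenever $i<j$. Define

$$
c_{ij}=j-i-1,\qquad q_{ijkl}=\begin{cases}1&\{j,l\}\in E\\0&\text{otherwise.}\end{cases} \tag{2}
$$

An $s$–$t$ path visits its nodes in increasing order. It is therefore determined by the set $C\subseteq\{1,\dots,n\}$ of nodes that it skips, and every such set occurs. Arc $(i,j)$ skips $c_{ij}$ nodes, and each visited node other than $s$ is the head of exactly one arc of the path. Hence the path costs

$$
|C|+2u(C), \tag{3}
$$

where $u(C)$ is the number of edges of $H$ with no end in $C$. Each of these edges is counted once in each order.

If $C$ is a minimum vertex cover, then (3) equals $\tau(H)$. For any $C$, adding one end of each uncovered edge gives a vertex cover, so $\tau(H)\le |C|+u(C)$. Thus $z^*=\tau(H)$. The instance is built in polynomial time and all its costs lie in $\{0,\dots,n\}$, which proves strong NP-hardness. $\square$

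Figure 1 shows an example with $n=4$.

```
H:        1 --- 2 --- 3 --- 4

                cost 2
          +-----------------+
          |                 v
P:  0 --> 1     2     3     4 --> 5
```

Fig. 1: A graph $H$ and an optimal path $P$. The skipped nodes form the vertex cover $\{2,3\}$.

Note that $G$ is simple and acyclic, and that $G$ and $c$ depend only on $n$. The edges of $H$ enter only through $q$, which is a symmetric 0–1 matrix with zero diagonal.

## 3 Hardness of approximation

In this section, we keep the network of Section 2 and adjust its costs to recover two results of [8]. Neither is needed for Theorem 1.

### 3.1 The general case

The first proof is the argument of Gabow et al. [4], transferred to a linear order.

**Theorem 2 ([8]).** *Unless P = NP, no polynomial-time algorithm approximates QSPP within any factor.*

*Proof.* Given a 3-SAT formula, number its literal occurrences $1,\dots,n$ clause by clause, and let $E$ consist of the complementary pairs. Define $G$ and $q$ as in Theorem 1. Put $c_{ij}=1$ if arc $(i,j)$ skips an entire clause, and $c_{ij}=0$ otherwise. The occurrences of a clause are consecutive, so a path misses all of them exactly when one of its arcs skips all of them. A path thus has cost zero if and only if it visits a literal of every clause and no two complementary literals. Such a path exists if and only if the formula is satisfiable. An approximation algorithm must return a path of cost zero whenever there is one, so it would decide 3-SAT, which is NP-complete [6]. $\square$

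### 3.2 The convex case

The *convex QSPP* is the special case in which $q$ is symmetric and positive semidefinite. We use the fact that minimum vertex cover is APX-hard on cubic graphs [1].

**Theorem 3 ([8]).** *The convex QSPP is APX-hard.*

*Proof.* Let $H$ be cubic. In (2), multiply $c$ by $4$, and set $q_{ijkl}=3$ whenever $j=l\le n$. For $x\in\mathbb R^A$ and $y_j=\sum_{i<j}x_{ij}$, we have

$$
\sum_{(i,j),(k,l)\in A}q_{ijkl}\,x_{ij}x_{kl}=\sum_{\{j,l\}\in E}(y_j+y_l)^2\ge 0,
$$

so the instance is convex. The path skipping $C$ now costs

$$
4|C|+2u(C)+3(n-|C|)=3n+|C|+2u(C).
$$

As in Theorem 1, this gives $z^*=3n+\tau(H)$. Each vertex covers three of the $3n/2$ edges, so $\tau(H)\ge n/2$ and $z^*\le 7\tau(H)$. From a path of cost at most $(1+\varepsilon)z^*$ we therefore obtain, in polynomial time, a vertex cover of size at most

$$
|C|+u(C)\le\tau(H)+\varepsilon z^*\le(1+7\varepsilon)\,\tau(H).
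$$

Hence the reduction preserves approximation. $\square$

## 4 Conclusion

We have reproved the strong NP-hardness of the QSPP by reading a path in a linear order as the set of nodes that it skips. The linear costs count these nodes, and the quadratic costs count the edges that they leave uncovered. With small changes to the costs, the same network gives the known inapproximability of the general problem and the known APX-hardness of the convex case.
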